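# Global Rates for Nonconvex Reductions of Convex Objectives: A Sharp Curvature Threshold and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A relation $w=\Psi(u)$ that is known to hold at the optimum turns an objective $f(u,w)$ into a reduced function $F(u)=f(u,\Psi(u))$. This function can be much better conditioned than $f$, but it is generally nonconvex. We determine what such a reduction is worth globally when $f$ is convex, possibly nonsmooth, $Z$-Lipschitz in $w$, and has quadratic growth $\mu$ in $u\in\mathbb R^d$. Let $F$ be $\kappa\mu$-smooth, let $\mathrm D\Psi$ be $Q$-Lipschitz, and put $\chi=QZ/\mu$.

There is a sharp threshold at $\chi=1$. Below it, the accelerated rate $\sqrt\kappa$ holds globally. For every fixed $\chi>1$ and large $\kappa$ and $d$, methods confined to the graph of $\Psi$ need $e^{\Omega(d)}$ queries, and all methods need $\Omega(\min\{\kappa,d\}\log(1/\epsilon))$. A simple method that leaves the graph uses $O((\kappa+\chi^2)\log(1/\epsilon))$ subgradients and only $O(\log(1/\epsilon))$ inexact linearisations of $\Psi$. For $\chi$ bounded away from one from above, large $\kappa$ and $d$, $\min\{\kappa,\chi\}\le 2^{d/2}$ and $\epsilon\le1/\kappa$, the minimax oracle complexity is
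$$\Theta\Big(\min\big\{\kappa+\chi^2,\ d+\chi\sqrt d,\ d\kappa\big\}\,\log\tfrac1\epsilon\Big)$$
for both deterministic and randomised methods.

## 1 Introduction

Part of the solution of an optimisation problem is often known as a function of the rest. A matrix variable may be known to have rank one, certain constraints may be known to be active, or a classifier may be determined by its features. Markou, Ajanthan and Gould [1] express such knowledge through *reduction mappings*. They give conditions under which the reduced function is better conditioned near a minimiser, and obtain a local linear rate governed by the reduced condition number. They leave open global convergence, the cost and inexactness of evaluating the mapping, and stochastic gradients.

The global question is delicate even for convex objectives. Take $f(u,w)=\frac12u^2+Z(\sqrt{1+w^2}-1)$ and $\Psi(u)=\sin u$. The graph of $\Psi$ passes through the minimiser of $f$. Yet the reduced function has a local minimum within $\pi/2$ of $j\pi$ for every integer $|j|\le Z/12$. Ignoring the reduction keeps convexity and forfeits the improved conditioning, while enforcing it does the opposite.

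We show that both benefits can be kept, and we identify the price. It is set by the bound $QZ$ on the curvature that the mapping adds, which enters the local analysis of [1] as a correction to the smoothness constant. Globally, its role is larger: *once $QZ$ exceeds the growth constant, the reduction remains useful as a coordinate system but can be exponentially costly as a constraint.*

### 1.1 Contributions

Our results concern the class in Assumption 1: $f$ is convex, Lipschitz in the eliminated variables, and grows quadratically in the $d$ retained ones. Write $\kappa$ for the reduced condition number and $\chi=QZ/\mu$.

- Theorem 1 gives a globally convergent method with complexity $O((\kappa+\chi^2)\log(1/\epsilon))$. The bound involves neither the dimensions nor any smoothness of $f$. The mapping is linearised once per halving of the error.
- Theorem 2 shows that $\chi=1$ is the exact threshold both for acceleration and for the tractability of the reduced problem.
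- Theorem 3 gives better bounds when $d$ is small. One of them holds for mappings of arbitrary curvature.
- Theorem 4 gives lower bounds that grow with $\chi$. Corollary 1 combines the four theorems into the minimax complexity above the threshold, up to a constant factor, in the parameter range stated in the abstract.

### 1.2 Related Work

The reduced function is a convex composite. For such functions, linear convergence is known locally under quadratic growth or sharpness [2, 3]. For weakly convex functions it is also known when the growth constant exceeds the weak convexity constant [4]. That is the regime $\chi<1$, and Theorem 2(a) is a short argument of the same proximal type. Our main results concern $\chi>1$.

Davis and Jiang [5] obtain a local $O(\log^3(1/\epsilon))$ rate for nonsmooth functions with an unknown active manifold. We share their scaling, in which normal distances are comparable to squared tangential distances. Here the manifold is known, and the rate is linear from the start.

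Goujaud, Taylor and Dieuleveut [6] study convex functions with a quadratic upper bound. Theorem 1 adapts their subgradient inequality to a bound that holds only on a curved set. They also rule out acceleration in their class, using a nonsmooth function. In Theorem 2, acceleration fails although the method can query a smooth function with the same solution.

Gaussian width drives the Steiner-point method of [7]; see also [8] for faster rates on small convex sets. Intrinsic volumes serve as cutting potentials in [9]. The first method of Theorem 3 integrates such a potential over fibres, which makes the costs of the two blocks add. The second is a version of the halving algorithm [10]. Our lower bounds use nested constructions [11], string guessing [12] and smoothing by infimal convolution [13].

## 2 Setup, Notation, and Preliminaries

Split the variable as $x=(u,w)\in\mathbb R^d\times\mathbb R^{n_2}$. Norms are Euclidean or operator norms unless marked, and $B(c,r)$ is a closed ball. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex.

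**Definition 1 (Reduction [1]).** For $\Psi:\mathbb R^d\to\mathbb R^{n_2}$, put $\Phi(u)=(u,\Psi(u))$. The reduced function is $F=f\circ\Phi$, and the feasible manifold is $\mathcal M_F=\Phi(\mathbb R^d)$.

**Assumption 1 (Standing Assumptions).** There are constants $Q,Z,\beta,\mu,R>0$ such that:

1. **(Mapping)** $\Psi$ is differentiable and $\mathrm D\Psi$ is $Q$-Lipschitz.
2. **(Objective)** $f$ is finite, convex, and $Z$-Lipschitz in $w$.
3. **(Reduced smoothness)** $\nabla F$ exists and is $\beta$-Lipschitz.
4. **(Structure at optimality)** For some $a\in B(0,R)$, we have $F(a)=0$ and $f(u,w)\ge\frac\mu2\|u-a\|^2$ for all $(u,w)$.

The constants $\beta,Q,Z$ correspond to $\beta_F^{(E)},Q,Z$ in [1]. We require them globally, and we require the bound $Z$ off the manifold too. Set
$$\kappa=\beta/\mu,\qquad \chi=QZ/\mu .$$
Since $a$ minimises $F$,
$$F(v)\le\tfrac\beta2\|v-a\|^2\quad\text{for all }v, \tag{1}$$
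and so $\kappa\ge1$.

**Definition 2 (Oracle Complexity).** A method knows $\Psi$ and the five constants. A query at $x$ returns $f(x)$ and a subgradient $g=(g_u,g_w)$. The method has accuracy $\epsilon\in(0,\frac12]$ if, for every admissible $f$ and every choice of subgradients, its output satisfies $\|\hat u-a\|\le\epsilon R$ with probability at least $\frac12$. It is *on-manifold* if all its queries lie in $\mathcal M_F$. We write $\mathsf T(\epsilon)$ for the least number of queries that suffices for every $n_2$ and every admissible $\Psi$.

On-manifold methods include all first-order methods applied to $F$, under any metric (Lemma 1). Rescaling $u$, $w$ and $f$ shows that $\mathsf T(\epsilon)$ depends on the class only through $\kappa$, $\chi$ and $d$.

## 3 Main Results

### 3.1 Global Convergence under Nonlinear Reduction Mappings

Our method runs in phases. A phase starts from a centre $c$ and a radius $r$ with $\|c-a\|\le r$, initially $c=0$ and $r=R$. It computes $\hat\psi$ and $\hat J$ such that
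$$\|\hat\psi-\Psi(c)\|\le \tfrac12Qr^2,\qquad \|\hat J-\mathrm D\Psi(c)\|\le Qr .$$
Starting from $u_0=c$ and $y_0=0$, it then takes $N$ steps
$$
\begin{aligned}
g&\in\partial f\big(u_t,\ \hat\psi+\hat J(u_t-c)+y_t\big),\\
u_{t+1}&=u_t-\eta\,(g_u+\hat J^\top g_w),\qquad y_{t+1}=y_t-\tau g_w ,
\end{aligned}\tag{ChartGD}
$$
where
$$N=\lceil64\kappa+1600\chi^2\rceil,\qquad \eta=\frac{16}{\mu N},\qquad \tau=\frac{2Qr^2}{Z\sqrt N}.$$
The next phase has centre $\bar u=\frac1N\sum_{t<N}u_t$ and radius $r/2$.

**Theorem 1 (Dimension-Free Global Linear Convergence).** *Under Assumption 1, every phase satisfies $\|\bar u-a\|\le r/2$. Hence (ChartGD) reaches accuracy $\epsilon$ with $\lceil\log_2(1/\epsilon)\rceil$ inexact linearisations of $\Psi$ and $N\lceil\log_2(1/\epsilon)\rceil$ subgradients.*

**Proof Sketch of Theorem 1.** The objective stays convex in the affine coordinates $(u,y)$. The optimal offset $y$ has size $O(Qr^2)$ and the target value is of order $\mu r^2$. The nonsmooth work in $y$ therefore costs $O(\chi^2)$ steps at every scale. Testing a subgradient against manifold points near $\Phi(a)$ bounds its $u$-component through (1). See Appendix A.1. ∎

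### 3.2 A Sharp Curvature Threshold

The method above is unaccelerated and leaves the manifold. In high dimension, both features are necessary as soon as $\chi>1$.

**Theorem 2 (Threshold at $QZ=\mu$).**

*(a) If Assumption 1 holds with $\chi<1$, then $a$ is the only critical point of $F$. A deterministic on-manifold method has accuracy $\epsilon$ after $O(\sqrt\kappa\,(1-\chi)^{-3/2}\log(1/\epsilon))$ queries.*

*(b) For every $\chi>1$ there is $c>0$ with the following property. Let $\kappa,d\ge1/c$ and $\epsilon\le c$, and take $n_2=1$ and $\Psi(u)=\frac Q2\|u\|^2$. Then every randomised method of accuracy $\epsilon$ needs at least*
$$c\min\{\kappa,d\}\log(1/\epsilon)$$
*queries. Every randomised on-manifold method of accuracy $\epsilon$ needs at least $c\,e^{cd}\log(1/\epsilon)$ queries.*

**Proof Sketch of Theorem 2.** Part (a) follows from weak convexity of $F$. For (b), we take a convex function $H$ that reveals $a$ slowly. We cover it by a smooth function $E\ge H$ that reveals nothing new unless a query is already correlated with the hidden direction. The weak convexity constant of $E$ can be made arbitrarily close to $\mu$. A paraboloid then turns $E$ into the restriction of a convex function. See Appendix A.2. ∎

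### 3.3 Improvements from a Small Reduced Dimension

**Theorem 3 (Dimension-Dependent Rates).** *Under Assumption 1, deterministic methods reach accuracy $\epsilon$ with*

*(a) $O\big(d\log(\kappa/\epsilon)+\chi\sqrt d\,\log(1/\epsilon)\big)$ queries;*

*(b) $O\big(d\kappa\log(\kappa/\epsilon)\big)$ queries.*

*The constants are absolute. Part (b) holds for every continuous $\Psi$, without the bounds $Q$ and $Z$.*

**Proof Sketch of Theorem 3.** For (a), we localise the solution in a convex set, blur its fibres in the $w$-directions, and query the centre of mass. The fibres have Gaussian width $O(Qr^2\sqrt d)$, whatever $n_2$ is. For (b), we query the mean of $\Phi$ over the remaining candidates for $a$. By (1), a query either halves the best value or removes a fraction $\Omega(1/\kappa)$ of them. See Appendix A.3. ∎

### 3.4 The Cost of Curvature

**Theorem 4 (Curvature-Dependent Lower Bound).** *There is an absolute constant $C_0\ge1$ such that the following holds. If integers $k,m\ge1$ satisfy $m2^k\le2^d$, $C_0m\le\kappa$ and $C_0m\sqrt k\le\chi$, then*
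$$\mathsf T(\epsilon)+1\ \ge\ \frac{mk}{256}\,\big\lfloor\log_{40}(1/\epsilon)\big\rfloor .$$

**Proof Sketch of Theorem 4.** At each scale, the mapping offers $m$ groups of $2^k$ candidate locations. Each group has a secret string of $k$ signs, and the oracle shows whether a group is correct only after its string has been found. A query reveals $O(1)$ signs on average. See Appendix A.4. ∎

## 4 Convergence Rate Results and Discussion

**Corollary 1 (Minimax Complexity).** *For every $\chi_0>1$ there is $C$ such that the following holds. If $\chi\ge\chi_0$, $\kappa,d\ge C$, $\min\{\kappa,\chi\}\le2^{d/2}$ and $\epsilon\le1/\kappa$, then $\mathsf T(\epsilon)$ is within a factor $C$ of*
$$\min\big\{\kappa+\chi^2,\ d+\chi\sqrt d,\ d\kappa\big\}\,\log(1/\epsilon).$$
*The upper bound is attained by deterministic methods.*

The proof is in Appendix A.5. In this range, the cost of halving the error is as follows.

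| Curvature | Order of queries per halving |
|---|---|
| $\chi_0\le\chi\le\sqrt d$ | $\min\{\kappa+\chi^2,\ d\}$ |
| $\sqrt d\le\chi\le\kappa\sqrt d$ | $\chi\sqrt d$ |
| $\chi\ge\kappa\sqrt d$ | $d\kappa$ |

In particular, (ChartGD) is optimal there when $d\ge\kappa+\chi^2$, even against methods that know all of $\Psi$. The rate $\kappa\log(1/\epsilon)$ of gradient descent holds globally whenever $\chi\le\sqrt\kappa$.

**Remark 1 (Extensions of Theorem 1).** Appendix A.1 also proves three variants.

1. *Non-isolated minimisers.* The growth condition may be weakened to $f(u,w)\ge\frac\mu2\operatorname{dist}^2(u,\mathcal S_F)$, where $\mathcal S_F=F^{-1}(0)$. The error is then the distance to $\mathcal S_F$.
2. *Stochastic subgradients.* Let $f=\mathbb Ef_\xi$, where every $f_\xi$ is convex and $Z$-Lipschitz in $w$, and every $f_\xi\circ\Phi$ satisfies (1). Then $J$ halvings succeed with probability $1-\delta$ using $O((\kappa+\chi^2)J\log(2J/\delta))$ samples.
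3. *Nonconvex objectives.* Replace convexity by $f\in C^1$ and $\langle\nabla f(x),x-\Phi(a)\rangle\ge\gamma f(x)$ for all $x$, with $\gamma\in(0,1]$. Assume also that every function $u\mapsto f(u,\Psi(u)+y)$ is $\beta$-smooth. Then a halving costs $O((\kappa+\chi^2)/\gamma^2)$ gradients.

**Remark 2 (Reduced Growth Is Not Enough).** Our bounds use smoothness only along the manifold, but growth everywhere. This asymmetry is necessary. If growth is required only of $F$, then the exponential bound of Theorem 2(b) applies to all methods (Appendix A.2).

### 4.1 Limitations and Future Directions

We do not cover objectives that satisfy only a PŁ inequality. Our hard instances are nonsmooth as functions of $(u,w)$, so a finite ambient smoothness constant could allow better rates. The methods of Theorem 3 use the known optimal value and compute high-dimensional integrals; we bound only their queries. The exact complexity remains open at $\chi=1$, for a prescribed $n_2$, and when both $\kappa$ and $\chi$ exceed $2^{d/2}$.

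## 5 Conclusion

Under Assumption 1, the smoothness gained by a reduction can be used globally, even if the reduction creates spurious minima. For $QZ<\mu$, it suffices to optimise the reduced function. For $QZ>\mu$, doing so can take exponentially many queries. Allowing the iterates to leave the manifold restores a linear rate, and Corollary 1 gives the best such rate.

## A Proof of Main Theorems

Supporting lemmas are collected in Appendix B.

### A.1 Proof of Theorem 1

Let $A(u)=\hat\psi+\hat J(u-c)$ and $e=\Psi-A$. Then $\|e(a)\|\le2Qr^2$ and $\|\mathrm De(a)\|\le2Qr$. The function $h(u,y)=f(u,A(u)+y)$ is convex, and $h(v,e(v))=F(v)$. The method uses its subgradients $(p,q)=(g_u+\hat J^\top g_w,\ g_w)$, which satisfy $\|q\|\le Z$.

**Step 1. One iteration.** Let $(p,q)\in\partial h(u,y)$ and $v=a+\eta p$. By convexity and (1),
$$h(u,y)+\langle p,v-u\rangle+\langle q,e(v)-y\rangle\le F(v)\le\tfrac\beta2\eta^2\|p\|^2 .$$
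Also $\|e(v)-e(a)\|\le2Qr\eta\|p\|+\frac Q2\eta^2\|p\|^2$. Therefore
$$h(u,y)\le\langle p,u-a\rangle+\langle q,y-e(a)\rangle-\eta\|p\|^2+\tfrac{\beta+QZ}2\eta^2\|p\|^2+2QZr\eta\|p\| .$$
Since $N\ge32(\kappa+\chi)$, we have $\eta(\beta+QZ)\le\frac12$. The last term is at most $\frac\eta4\|p\|^2+4\eta(QZr)^2$. Hence
$$h(u,y)\le\langle p,u-a\rangle-\tfrac\eta2\|p\|^2+\langle q,y-e(a)\rangle+4\eta(QZr)^2 .$$

**Step 2. Summation.** At step $t$, the first two terms equal $(\|u_t-a\|^2-\|u_{t+1}-a\|^2)/(2\eta)$. Expanding $\|y_{t+1}-e(a)\|^2$ in the same way gives
$$\sum_{t<N}\langle q_t,y_t-e(a)\rangle\le\frac{\|e(a)\|^2}{2\tau}+\frac{\tau Z^2N}2\le2QZr^2\sqrt N .$$
Thus
$$\frac1N\sum_{t<N}h(u_t,y_t)\le r^2\Big[\frac1{2\eta N}+\frac{2QZ}{\sqrt N}+4\eta(QZ)^2\Big]. \tag{2}$$
The right side is at most $\mu r^2(\frac1{32}+\frac1{20}+\frac1{25})\le\mu r^2/8$. The left side is at least $\frac\mu2\|\bar u-a\|^2$. ∎

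**Proof of Remark 1.** For the first variant, take $a$ in each phase to be a point of $\mathcal S_F$ nearest to $c$, and apply Jensen's inequality to $h$ in (2).

For the second, (2) holds for the sampled values and hence in expectation. Taking $\eta=2^{10}/(\mu N)$ and $N$ a large multiple of $\kappa+\chi^2$ gives $\mathbb E\|\bar u-a\|^2\le r^2/144$. So $\|\bar u-a\|\le r/6$ with probability at least $3/4$. Repeat the phase $O(\log(2J/\delta))$ times and keep an output that is within $r/3$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-\delta/J$ such an output exists and is within $r/2$ of $a$.

For the third, project each $u_t$ onto $B(c,r)$. Nonnegativity and smoothness of the shifted reductions give $\|\mathrm D\Phi(u_t)^\top g\|^2\le2\beta h$. Thus $\|p\|^2\le4\beta h+8(QZr)^2$. For $\eta\le\gamma/(4\beta)$, the last inequality of Step 1 now holds with $\frac\gamma2h$ on the left. Take $\eta=32/(\gamma\mu N)$ and $N=\lceil(128\kappa+6400\chi^2)/\gamma^2\rceil$, and repeat Step 2. ∎

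### A.2 Proof of Theorem 2

**Part (a).** At a critical point $u$, Lemma 1 gives
$$0=F(a)\ge F(u)-\tfrac{QZ}2\|u-a\|^2\ge\tfrac{(1-\chi)\mu}2\|u-a\|^2,$$
so $u=a$.

Given $c$, the function $\varphi=F+\frac{QZ}2\|\cdot-c\|^2$ is convex and $2\beta$-smooth. Since $F\ge0$ and $\min\varphi\le\varphi(a)$, its minimisers are within $\|c-a\|$ of $c$. Apply $N=\lceil4\sqrt{\kappa/(1-\chi)}\rceil$ accelerated steps from $c$. By Lemma 3(i), the result $c^+$ satisfies
$$\tfrac\mu2\|c^+-a\|^2\le\varphi(c^+)\le\Big(\tfrac{QZ}2+\tfrac{4\beta}{N^2}\Big)\|c-a\|^2\le\tfrac\mu2\cdot\tfrac{1+\chi}2\|c-a\|^2 .$$
Repeating this $O((1-\chi)^{-1}\log(1/\epsilon))$ times proves (a).

**Part (b).** We normalise $\mu=Q=1$, $Z=\chi$ and $R=2$. For $\alpha\in(0,\frac1{20}]$, put
$$\gamma=\frac{1+3\alpha}{(1-\alpha)^2}\le\frac32,\qquad \rho_0=(1+\alpha)(2\gamma-1)<2,\qquad\theta=\frac\alpha{100},\qquad q=\Big\lceil\frac{72}{\alpha^2}\Big\rceil .$$
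Since $\rho_0\to1$ as $\alpha\to0$, we can fix $\alpha$ with $\rho_0/(1-\alpha)\le\chi$.

**Step 1. The hidden point.** Let $1\le k\le d/q$, and index $kq$ of the coordinates by $[k]\times[q]$. Draw independent uniform symbols $s_{j,i}\in[q]$ for $j\ge0$ and $i\in[k]$. Let $p_j$ be the unit vector with entries $k^{-1/2}$ at the positions $(i,s_{j,i})$. Set
$$r_j=\theta^j,\qquad c_j=\sum_{l<j}r_lp_l,\qquad a=\lim_j c_j,\qquad v_j(u)=\frac{u-c_j}{r_j}.$$
We use two variants, in which $v_-$ is the entrywise negative part of $v$:

- **(I)** $\ell_j(v)=\sqrt k\min_iv_{i,s_{j,i}}$, $\ \nu(v)=\sqrt k\|v_-\|_\infty$, $\ L=\sqrt k$.
- **(II)** $\ell_j(v)=\langle p_j,v\rangle$, $\ \nu(v)=\|v_-\|$, $\ L=1$.

In both, $\ell_j$ is concave, $\nu$ is sublinear, and both are $L$-Lipschitz. Also $-\nu(v)\le\ell_j(v)\le\langle p_j,v\rangle$ and $\nu(-p_l)=1$. Define
$$
\begin{aligned}
h_j(v)&=\tfrac12\|v\|^2+\max\big\{\tfrac12+\alpha-\gamma\ell_j(v)+\nu(v),\ \ 6(\|v\|-2)+3\nu(v)\big\},\\
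\tilde h_j(v)&=\max\big\{h_j(v),\ \ \tfrac12\|v\|^2+3\nu(v)+\tfrac12+\alpha-\gamma(\langle p_j,v\rangle-\alpha)_+^2\big\},\\
\bar h(v)&=\tfrac12\|v\|^2+3\nu(v)+\max\big\{\tfrac12+\alpha,\ \ 6(\|v\|-2)\big\},\\
D_j&=\{v:\ \|v\|\le3,\ \langle p_j,v\rangle\ge\alpha\}.
\end{aligned}
$$
Then $h_j\le\tilde h_j\le\bar h$, and $\tilde h_j=\bar h$ outside $D_j$. The function $\bar h$ contains no hidden data.

The point $v=v_j(a)$ satisfies $v\ge p_j$ entrywise and $\|v\|^2\le1+2\alpha$. Hence $\nu(v)=0$ and $\langle p_j,v\rangle\ge\ell_j(v)\ge1$. Substituting gives
$$\tilde h_j(v_j(a))\le-\alpha. \tag{3}$$

**Step 2. Finer scales are hidden.** We claim that
$$v_j(u)\notin D_j\ \text{ and }\ l>j\quad\Longrightarrow\quad r_l^2\,\bar h(v_l(u))<r_j^2\,h_j(v_j(u)). \tag{4}$$
Write $v=v_j(u)$ and $z=(c_l-c_j)/r_j$. Then $\|z-p_j\|\le2\theta$, $\|z\|\le2$ and $\nu(-z)\le2$. Since $r_l/r_j\le\theta$,
$$
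\begin{aligned}
\frac{r_l^2}{r_j^2}\bar h(v_l(u))&\le\tfrac12\|v-z\|^2+3\theta(\nu(v)+2)+6\theta(\|v\|+2)+\theta\\
&\le\tfrac12\|v-p_j\|^2+3\theta\nu(v)+\theta(8\|v\|+22).
\end{aligned}
$$
If $\|v\|\le3$, then $\langle p_j,v\rangle<\alpha$ and the last term is below $\alpha/2$. In this case (4) follows from
$$h_j(v)\ge\tfrac12\|v-p_j\|^2+\alpha-(\gamma-1)\langle p_j,v\rangle+\nu(v)\ge\tfrac12\|v-p_j\|^2+\tfrac\alpha2+\nu(v).$$
If $\|v\|>3$, then the upper bound is below $\frac12\|v\|^2+2\|v\|+3\nu(v)\le h_j(v)$.

**Step 3. The instance.** With $\lambda=210L^2/\alpha$, define
$$H(u)=\sup_jr_j^2h_j(v_j(u)),\qquad P(u)=(1+\alpha)\sup_jr_j^2\big[\tilde h_j(v_j(u))+\alpha\big],$$
$$E(u)=\min_z\big\{P(z)+\tfrac\lambda2\|z-u\|^2\big\}.$$
The terms of both suprema tend to $\frac12\|u-a\|^2$. So both functions are finite and $\frac12\|u-a\|^2\le H\le P$. By (3), $P(a)=0$, and hence $E(a)=0$. The function $H$ is convex and $P$ is $\rho_0$-weakly convex. By Lemma 2 and the choice of $\alpha$, the function $E$ is $\lambda$-smooth and $\chi$-weakly convex.

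We next show that $E\ge H$. Since $E\ge0$, it suffices to consider a term $t=r_j^2h_j(v)\ge0$, with $v=v_j(u)$. As a convex function of $u$, this term has a subgradient $g$ with $\|g\|\le r_j(\|v\|+9L)$. From $h_j(v)\ge\frac12\|v\|^2-12$ we get $\|g\|^2\le4t+210L^2r_j^2$. Bounding the term below by its linearisation gives
$$E(u)\ge(1+\alpha)(t+\alpha r_j^2)-\frac{(1+\alpha)^2\|g\|^2}{2\lambda}\ge t+\alpha t+\alpha r_j^2-\frac{\|g\|^2}\lambda\ge t .$$

Now let
$$f(u,w)=\max\big\{H(u),\ \ E(u)+\chi\big(\tfrac12\|u\|^2-w\big)\big\}.$$
This function is convex and $F=E$. Assumption 1 holds whenever $\kappa\ge\lambda$.

The oracle returns the gradient of the second entry whenever that entry is maximal. In particular, it does so on $\mathcal M_F$. Otherwise it returns a subgradient of $H$, which is $0$ at $u=a$. For $u\ne a$, the supremum in $H$ is attained, by (4). The oracle takes the first maximising $j$ and, in variant I, the first minimising $i$ in $\ell_j$. It resolves the remaining choices by a fixed rule.

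**Step 4. Safe queries.** Let $P_j$ be obtained from $P$ by deleting the terms of index greater than $j$ and replacing $\tilde h_j$ by $\bar h$. It is $\rho_0$-weakly convex and depends only on $p_{<j}=(p_0,\dots,p_{j-1})$. By (4), $P_j=P$ on the open set $\{z:v_j(z)\notin D_j\}$.

Let $z_j(u)$ minimise $P_j+\frac\lambda2\|\cdot-u\|^2$. Call a query $(u,w)$ *$j$-safe* if neither $v_j(u)$ nor $v_j(z_j(u))$ lies in $D_j$. For such a query, $z_j(u)$ is a local minimiser of the strongly convex function $P+\frac\lambda2\|\cdot-u\|^2$, and hence its global minimiser. So $E(u)$ and $\nabla E(u)$ are determined by $p_{<j}$. By (4), only indices up to $j$ can be maximal in $H(u)$.

In variant I, the answer to a $j$-safe query is therefore determined by $p_{<j}$ and the minimising pair $(i,s_{j,i})$. We use variant II only for on-manifold methods, and there the answer is determined by $p_{<j}$ alone.

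**Step 5. One stage.** Fix the random seed of a method that makes $T$ queries. From time $T+1$ on, let it query $\Phi(\hat u)$. Stage $0$ starts at the first query. Stage $j$ ends at its first query that is not $j$-safe, and stage $j+1$ starts at that same query. By Step 4, whether stage $j$ starts, and the run up to its start, are determined by $p_{<j}$.

Put $T_0=\lfloor k/(16q^2)\rfloor$ in variant I and $T_0=\lfloor e^{k/q}/16\rfloor$ in variant II. Call stage $j$ *short* if it starts and one of its first $T_0$ queries is not $j$-safe. We show that this has probability at most $\frac18$.

Condition on $p_{<j}$. Consider the run in which every query of the stage is answered by the rule for safe queries. It agrees with the true run up to and including the first unsafe query, so it suffices to bound the probability in this run.

In variant I, we find the minimising pair as follows. Visit the positions $(i,\sigma)$ in increasing order of $v_j(u)_{i,\sigma}$, breaking ties by $i$. At each position, reveal $s_{j,i}$ if it is still hidden, and stop if it equals $\sigma$. Each newly revealed symbol stops the search with probability $1/q$. So $T_0$ queries reveal at most $qT_0$ symbols in expectation, and more than $k/q$ with probability at most $\frac1{16}$. In variant II, nothing is revealed.

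Given the revealed symbols, the next query is determined and the other symbols are independent and uniform. If at most $k/q$ are revealed, the conditional mean $\bar p$ of $p_j$ satisfies $\|\bar p\|^2\le2/q\le\alpha^2/36$. Fix $v$ with $\|v\|\le3$. Then $\langle\bar p,v\rangle\le\alpha/2$, and $\langle p_j,v\rangle$ is a sum of independent terms whose squared ranges total at most $36/k$. Hoeffding's inequality gives
$$\Pr(v\in D_j)\le e^{-\alpha^2k/72}\le e^{-k/q}.$$
Each query involves two such points. The probability of a short stage is thus at most $\frac1{16}+2T_0e^{-k/q}\le\frac18$ in variant I, and at most $2T_0e^{-k/q}\le\frac18$ in variant II.

**Step 6. All stages.** Let $J=\lfloor\log(1/\epsilon)/\log(1/\theta)\rfloor$. If $\|\hat u-a\|\le2\epsilon$, then $v_j(\hat u)\in D_j$ for every $j<J$. All of these stages then end by time $T+1$. By Markov's inequality, at least half of them are short with probability at most $\frac14$. Success with probability at least $\frac12$ therefore forces $T\ge JT_0/2$.

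Taking $k=\lfloor\min\{d/q,\ \alpha\kappa/210\}\rfloor$ in variant I and $k=\lfloor d/q\rfloor$ in variant II proves (b). ∎

**Proof of Remark 2.** In variant II, replace $H$ by $0$ in the definition of $f$. Then $f\ge0$ is convex and $F=E\ge\frac12\|\cdot-a\|^2$. Every answer is now determined by $E(u)$ and $\nabla E(u)$, so Steps 4–6 apply to all methods. ∎

### A.3 Proof of Theorem 3

Put $\delta=\mu\epsilon^2R^2/16$ and $B_*=B(a,\epsilon R/\sqrt{8\kappa})$. By (1), $F\le\delta$ on $B_*$. Also
$$\log\frac{\operatorname{vol}B(0,2R)}{\operatorname{vol}B_*}\le d\log\frac{6\sqrt\kappa}\epsilon. \tag{5}$$

**Part (a).** We maintain a compact convex set $K\supset\Phi(B_*)$, initially $\operatorname{conv}\Phi(B(0,2R))$. Write $K_u=\{w:(u,w)\in K\}$ for its fibres and $\pi K$ for its projection to $\mathbb R^d$.

A phase has a centre $c$ and a radius $r>\epsilon R$ with $\|c-a\|\le r$, starting from $c=0$ and $r=R$. It begins by intersecting $K$ with $\operatorname{conv}\Phi(B(c,2r))$. Set $\sigma=\mu r^2/(64Z)$ and
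$$V_K(u,w)=\frac{\operatorname{dist}^2(w,K_u)}{2\sigma^2},\qquad W(K)=(2\pi\sigma^2)^{-n_2/2}\iint e^{-V_K}\,dw\,du ,$$
with $V_K=\infty$ over empty fibres. The function $V_K$ is convex, being a partial minimum of a convex function.

We query the mean $z$ of the density proportional to $e^{-V_K}$. If $f(z)\le\mu r^2/8$, then $\|z_u-a\|\le r/2$. We then set $c=z_u$, halve $r$, and end the phase; we output $c$ once $r\le\epsilon R$. Otherwise we replace $K$ by
$$K'=\{x\in K:\ f(z)+\langle g,x-z\rangle\le\delta\}.$$
This set contains $\Phi(B_*)$. Its points satisfy $\langle g,x-z\rangle\le-\mu r^2/16=-4Z\sigma$.

**Step 1. Comparison with volume.** Let $e$ be $\Psi$ minus its linearisation at $c$. It is $2Qr$-Lipschitz on $B(c,2r)$, and each fibre lies in a translate of $\operatorname{conv}e(B(c,2r))$. By Lemma 3(iv), each nonempty fibre has Gaussian width at most $4Qr^2\sqrt d$. Lemma 3(iii) gives
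$$\operatorname{vol}(\pi K)\le W(K)\le e^{256\chi\sqrt d}\operatorname{vol}(\pi K). \tag{6}$$

**Step 2. Progress of a cut.** Let $(U,Y)$ have density proportional to $e^{-V_K}$, and let $Y'$ be the projection of $Y$ onto $K_U$. The function $V_K(U,\cdot)$ is $\sigma^{-2}$-smooth, with gradient $(Y-Y')/\sigma^2$ at $Y$. For a fixed vector $b$, we therefore have
$$V_K(U,Y-b)\le V_K(U,Y)-\frac{\langle b,Y-Y'\rangle}{\sigma^2}+\frac{\|b\|^2}{2\sigma^2}.$$
Translation invariance of the integral in $w$ gives $\mathbb E\exp(\langle b,Y-Y'\rangle/\sigma^2)\le\exp(\|b\|^2/(2\sigma^2))$. With $b=2\sigma g_w/Z$, Markov's inequality yields
$$\Pr\big(\langle g_w,Y-Y'\rangle\ge2Z\sigma\big)\le e^{-2}.$$
Together with Lemma 3(ii), this shows that $\langle g,(U,Y')-z\rangle\ge-2Z\sigma$ with probability at least $e^{-1}-e^{-2}$.

On that event, every $w\in K'_U$ satisfies $\langle g_w,Y'-w\rangle\ge2Z\sigma$, so $\|Y'-w\|\ge2\sigma$. Since $\|Y-w\|^2\ge\|Y-Y'\|^2+\|Y'-w\|^2$, we get $V_{K'}\ge V_K+2$ there. Elsewhere $V_{K'}\ge V_K$. Hence
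$$\frac{W(K')}{W(K)}\le1-(e^{-1}-e^{-2})(1-e^{-2})\le\frac45 .$$

**Step 3. Counting.** By (6), a phase with $t$ cuts multiplies $\operatorname{vol}(\pi K)$ by at most $(4/5)^te^{256\chi\sqrt d}$. There are $\lceil\log_2(1/\epsilon)\rceil$ phases, and $\pi K$ always contains $B_*$. Now (5) proves (a).

**Part (b).** We maintain a compact set $U\supset B_*$, initially $B(0,2R)$. We query the mean $z$ of $\Phi$ over $U$ and write $\varphi=f(z)$. If $\varphi\le8\delta$, we output $z_u$, which is within $\epsilon R$ of $a$. Otherwise put $\ell(v)=\varphi+\langle g,\Phi(v)-z\rangle\le F(v)$, and replace $U$ by
$$\big\{v\in U:\ \ell(v)\le\delta,\ \ \|v-z_u\|\le2\sqrt{2\varphi/\mu}\big\}.$$
Since $\|z_u-a\|\le\sqrt{2\varphi/\mu}$, the new set contains $B_*$. By (1), $F\le9\kappa\varphi$ on it.

Let $\Delta$ be the minimum of $\mu R^2/2$ and all earlier values of $\varphi$. At the time of a query, $\ell\le F\le9\kappa\Delta$ on $U$. At most $2\log_2(1/\epsilon)$ non-final queries have $\varphi<\Delta/2$. For any other non-final query, let $\vartheta$ be the fraction of $U$ on which $\ell>\delta$. The mean of $\ell$ over $U$ is $\varphi$, so
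$$\varphi\le\delta+18\kappa\varphi\,\vartheta .$$
Thus $\vartheta\ge1/(36\kappa)$. By (5), there are at most $36\kappa d\log(6\sqrt\kappa/\epsilon)$ such queries. ∎

### A.4 Proof of Theorem 4

Let $\theta=1/40$, $r_j=\theta^j$ for $j\in\mathbb Z$, and $J=\lfloor\log_{40}(1/\epsilon)\rfloor$. We may assume $J\ge1$. Fix a smooth radial function $\phi:\mathbb R^d\to[0,1]$ that vanishes for $\|v\|\le\frac1{20}$ and equals one for $\|v\|\ge\frac1{10}$, with first two derivatives bounded by an absolute constant. Put $\zeta(v)=1-\phi(v/2)$.

**Step 1. The mapping.** A maximal $\frac12$-separated subset of the unit ball has at least $2^d$ points. So we can choose $\frac12$-separated points $p(\omega)$ in the unit ball, indexed by $\omega=(b,s)\in[m]\times\{\pm1\}^k$. Let $e(b,s)\in(\mathbb R\times\mathbb R^k)^m$ have $(1,s)$ in block $b$ and zeros elsewhere. Define $\Psi=(\frac12\|u\|^2,\Psi_0,\dots,\Psi_{J-1})$, where
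$$\Psi_j(u)=r_j^2\sum_{\omega_0,\dots,\omega_j}\zeta\Big(\frac{u-\sum_{l\le j}r_lp(\omega_l)}{r_j}\Big)\,e(\omega_j).$$
These bumps are indexed by the nodes of a tree. Siblings have disjoint supports, and the support of a child lies inside the region where its parent is constant. At each point, at most one bump has a nonzero Hessian. Hence $Q=O(\sqrt k)$.

**Step 2. The objective.** For each *level* $0\le j<J$, draw strings $s_{j,b}\in\{\pm1\}^k$ for $b\in[m]$ and a *marked block* $b_j\in[m]$, all independent and uniform. Put $p_j=p(b_j,s_{j,b_j})$, and $p_j=0$ for all other $j\in\mathbb Z$. Set
$$c_j=\sum_{l<j}r_lp_l,\qquad a=c_J,\qquad B_j=B(c_{j+1},r_j/10).$$
Then $\|c_l-c_j\|\le2r_j$ and $B_l\subset B(c_{j+1},r_j/20)$ for $l>j$. Define
$$g_j(u)=r_j(\|u-c_j\|-3r_j),\qquad G=\sup_{j\in\mathbb Z}g_j,\qquad E(u)=400m\sum_{j\in\mathbb Z}r_j^2\,\phi\Big(\frac{u-c_{j+1}}{r_j}\Big).$$

With $t=\|u-a\|$, we have $r_j(t-5r_j)\le g_j(u)\le r_j(t-r_j)$. For $t>0$, choosing $r_j\in(\theta t/10,\ t/10]$ shows that
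$$t^2/800\le G(u)\le t^2/4 ,$$
and $G(a)=0$. The terms of $E$ are nonconstant on disjoint annuli, so $E$ is $\beta$-smooth with $\beta=O(m)$. Also $E(a)=0$, and $E\ge400mr_j^2$ outside $B_j$. Choosing $j$ with $r_j\le t<40r_j$ gives $E\ge t^2/4\ge G$.

Write $w=(w_0,(t_{j,b},y_{j,b})_{j,b})$, following the components of $\Psi$. Let $H(w)$ be the maximum of the following affine forms, over all levels $j$:

- the *public forms* $0$ and $r_j^2-\sum_bt_{j,b}$;
- the *sign forms* $2m(t_{j,b}-s_{j,b,i}\,y_{j,b,i})$, for all $b$ and $i$;
- the *flags* $m\,t_{j,b}$, for $b\ne b_j$.

At $w=\Psi(u)$, the forms of level $j$ vanish if $u\in B_j$ and are always at most $4mr_j^2$. Hence $H\circ\Psi\le E$. Let
$$f(u,w)=\max\big\{E(u)+\beta\big(\tfrac12\|u\|^2-w_0\big),\ \ H(w),\ \ G(u)\big\}.$$
Then $f$ is convex and $F=E$. Assumption 1 holds with $\mu=1/400$, $R=2$ and $Z=O(m)$. The instance therefore lies in the class for a suitable $C_0$. The oracle uses the first maximal entry of $f$. Within $G$ it uses the first maximal $g_j$, and within $H$ it breaks ties in a fixed order that starts with the zero form.

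**Step 3. Answering a query by guesses.** A *guess* predicts a hidden sign and then reveals it. It is wrong with conditional probability $\frac12$. When all $k$ signs of a block are revealed, the block is *open*, and we also reveal whether it is marked. A level is *solved* when its marked block is open. We answer any query $(u,w)$ with at most two wrong guesses.

First, list all forms that could occur in $H$, including both signs and all flags, in decreasing order of their value at $w$. Walk down the list until a form that does occur is reached. At a sign form whose sign is hidden, guess that the form does not occur.

If a flag is reached, then $t_{j,b}>0$. For each $i$, one of the two sign forms has value at least $2mt_{j,b}$ and has already been passed. So the block is open, and we know whether the flag occurs. The walk thus finds $H(w)$ and its subgradient with at most one wrong guess.

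After the walk, every unsolved level $j$ satisfies
$$H(w)\ge r_j^2/2. \tag{7}$$
Otherwise $\sum_bt_{j,b}>r_j^2/2$, so some flag has value $mt_{j,b}>r_j^2/2>H(w)$. That flag was passed, so its block is open and marked, a contradiction.

Second, let $j$ be the first unsolved level, so that $c_l$ is known for $l\le j$. The point $u$ lies in at most one of the balls $B(c_j+r_jp(b,s),r_j/10)$. If it lies in one, compare $s$ with $s_{j,b}$ sign by sign, guessing agreement, until the first disagreement. If they agree and the block is marked, the level is solved, and we repeat with the next unsolved level. In every other case we have learned that $u\notin B_j$, and we stop. This procedure makes at most one wrong guess.

If all levels are solved, then $E$ and $G$ are known. If we stopped at $j$, then the terms of $E$ with index at least $j$ are known constants near $u$, and the earlier terms are known. For $l>j$, (7) gives
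$$g_l(u)\le\theta\big(g_j(u)+5r_j^2\big)\le11\theta\max\{g_j(u),H(w)\},$$
so these terms are inactive. In both cases the answer is determined by the revealed data.

**Step 4. Counting.** Fix the seed of a method with $T$ queries, and append $\Phi(\hat u)$ as a further query. The total number $X$ of guesses satisfies $\mathbb EX\le4(T+1)$. If $\|\hat u-a\|\le2\epsilon$, then $\hat u\in B_j$ for every level $j$, so all levels end up solved.

Let $\pi_j$ be the position of the marked block in the order in which the blocks of level $j$ are opened, with unopened blocks listed last in a fixed order. Information about $b_j$ is revealed only by openings, so $\pi_j$ is uniform on $[m]$. By Markov's inequality, with probability at least $\frac34$, more than half of the levels have $\pi_j>m/8$.

On success, $X\ge k\sum_j\pi_j$. Hence $X\ge Jmk/16$ with probability at least $\frac14$, and $4(T+1)\ge Jmk/64$. ∎

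### A.5 Proof of Corollary 1

The upper bound follows from Theorems 1 and 3, since $\log(\kappa/\epsilon)\le2\log(1/\epsilon)$.

The class grows with $\chi$. So Theorem 2(b), applied at $\chi_0$, gives $\mathsf T\gtrsim\min\{\kappa,d\}\log(1/\epsilon)$, and in particular $\mathsf T\ge1$. We also claim that
$$\mathsf T\gtrsim\min\{\chi^2,\ \chi\sqrt d,\ d\kappa\}\log(1/\epsilon).$$
For $\chi<C_0$, this follows from the previous bound. Otherwise let $D=\lfloor d/2\rfloor$ and apply Theorem 4:

- If $(\chi/C_0)^2\le D$, take $m=1$ and $k=\lfloor(\chi/C_0)^2\rfloor$.
- If $(\chi/C_0)^2>D$, take $k=D$ and $m=\lfloor\min\{\kappa,\chi/\sqrt D\}/C_0\rfloor$. Then $1\le m\le2^{d/2}$.

Finally, considering the cases $\chi^2\le d$ and $\chi^2>d$ shows that
$$\min\{\kappa,d\}+\min\{\chi^2,\chi\sqrt d,d\kappa\}\ \ge\ \tfrac12\min\{\kappa+\chi^2,\ d+\chi\sqrt d,\ d\kappa\}.\qquad∎$$

## B Supporting Lemmas

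**Lemma 1 (Weak Convexity of the Reduced Function).** *Under Assumption 1, $F$ is $QZ$-weakly convex, and $\nabla F(u)=\mathrm D\Phi(u)^\top g$ for every $g\in\partial f(\Phi(u))$.*

*Proof.* Convexity of $f$ and $\|g_w\|\le Z$ give
$$F(v)\ge F(u)+\langle g,\Phi(v)-\Phi(u)\rangle\ge F(u)+\langle\mathrm D\Phi(u)^\top g,v-u\rangle-\tfrac{QZ}2\|v-u\|^2 .$$
Both claims follow because $F$ is differentiable. ∎

**Lemma 2 (Moreau Envelope).** *Let $P$ be finite and $\rho_0$-weakly convex, and let $\lambda\ge2\rho_0>0$. Then $E(u)=\min_z\{P(z)+\frac\lambda2\|z-u\|^2\}$ is $\lambda$-smooth and $\rho$-weakly convex, where $\rho=\rho_0\lambda/(\lambda-\rho_0)$. Its gradient is $\lambda(u-z)$, where $z$ is the unique minimiser.*

*Proof.* The quadratic form $\lambda\|z-u\|^2+\rho\|u\|^2-\rho_0\|z\|^2$ is positive semidefinite. So $E+\frac\rho2\|\cdot\|^2$ is a partial minimum of a convex function, and is convex. The function $E-\frac\lambda2\|\cdot\|^2$ is an infimum of affine functions, and is concave. Since $\rho\le\lambda$, these two facts give $\lambda$-smoothness. The paraboloid centred at the minimiser $z$ touches $E$ from above at $u$, which identifies the gradient. ∎

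**Lemma 3 (Classical Facts).** *For a nonempty compact set $S\subset\mathbb R^n$, let $\mathsf w(S)=\mathbb E\sup_{x\in S}\langle\xi,x\rangle$ be its Gaussian width, where $\xi$ is standard Gaussian.*

*(i) (Nesterov; see [14, Theorem 4.4].) For a convex $L$-smooth function with minimiser $z$, $N$ accelerated gradient steps from $c$ leave a gap of at most $2L\|c-z\|^2/N^2$.*

*(ii) (Grünbaum's inequality [15, Lemma 5.12].) A closed half-space containing the mean of a log-concave probability density has mass at least $1/e$.*

*(iii) (McMullen's bound on the Wills functional; see [16].) If $S$ is also convex and $\sigma>0$, then*
$$1\le(2\pi\sigma^2)^{-n/2}\int e^{-\operatorname{dist}^2(x,S)/(2\sigma^2)}\,dx\le e^{\mathsf w(S)/\sigma}.$$

*(iv) (Sudakov–Fernique [17, Theorem 7.2.11].) If $e$ is $L$-Lipschitz on $B(c,r)\subset\mathbb R^d$, then $\mathsf w(\operatorname{conv}e(B(c,r)))\le Lr\sqrt d$.*
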